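\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\minimize}{minimize}

\title{The parallel active-set complexity of the LASSO\\[4pt]
\large Can anything find the sparsity pattern faster than accelerated proximal gradient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
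\maketitle

\begin{abstract}
The accelerated proximal gradient method finds the sparsity pattern of a LASSO or non-negative least squares problem in about $\sqrt\kappa\,\ell$ iterations, where $\kappa$ is the condition number and $e^{-\ell}$ is the relative nondegeneracy margin. Oracle lower bounds do not say whether this can be improved, because the data are explicit and a solver is free to factor the Hessian. We prove that finding the sparsity pattern is complete for parallel time $\sqrt\kappa\,\ell$, up to polylogarithmic factors. For any $\kappa$ above an absolute constant, every Boolean circuit of depth $D$ can be embedded in an instance of quasi-polynomial dimension with $\ell$ about $1+D/\sqrt\kappa$. It follows that a parallel algorithm can improve polynomially on acceleration, in any regime of $\kappa$ and $\ell$, if and only if all circuits can have their depth reduced from $D$ to about $D^\eta$, for every $\eta>0$, at quasi-polynomial size. This remains true with unlimited preprocessing of the Hessian, and it extends to approximate minimization.
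\end{abstract}

\section{Motivation}\label{sec:motivation}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\minimize_{x\in\R^n}\quad f(x)+g(x),\qquad f(x)=\tfrac12x^TQx+q^Tx,
\end{equation}
in which $Q$ is symmetric and scaled so that $I\preceq Q\preceq\kappa I$. The function $g$ is either $\lambda\norm{x}_1$ with $\lambda>0$ or the indicator of $\{x\ge0\}$. These are the strongly convex cases of the LASSO~\cite{tibshirani} and of non-negative least squares. Their difficulty lies in the sparsity pattern: once the signs of the solution $x^*$ are known, only a linear system remains.

On nondegenerate problems, gradient methods reach the right pattern after finitely many steps~\cite{bertsekas,burke,harelewis}. Liang et al.~\cite{liang} gave a bound on the number of steps. Nutini, Schmidt and Hare~\cite{nsh} named this number the \emph{active-set complexity} and showed that for proximal gradient it is $O(\kappa\ell)$, where $\ell$ is the logarithm of the inverse relative margin. Bounds for accelerated, splitting and Newton methods~\cite{sun}, for Frank--Wolfe methods~\cite{bomze} and for degenerate primal-dual problems~\cite{diaz} have followed. For~\eqref{eq:problem}, the best dimension-free bound we know is the accelerated one, $\sqrt\kappa\,\ell$ up to a logarithm.

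Each of these results describes one method. We would like to know how many iterations the \emph{problem} requires. A main use of identification is to hand the problem over to a Newton-type solver, and one might hope that such a solver, started at once, would find the pattern in $\sqrt\kappa+\ell$ iterations, or $\sqrt\kappa\log\ell$, or $\ell\log\kappa$.

The lower bounds we are aware of do not exclude this. The optimality of acceleration~\cite{ny,nesterov} and the lower bounds for parallel convex optimization~\cite{nemirovski,bubeck,diakonikolas} are proved by hiding $f$ behind an oracle. When the data are visible, the classical hard quadratic is a linear system, and it can be solved in polylogarithmic parallel time~\cite{csanky,cook}. The exponential examples for homotopy and active-set methods~\cite{mairal,disser} apply to particular algorithms. Finally, linear programming is P-complete~\cite{dobkin,serna}, but the reductions rely on exact feasibility or exponentially high accuracy, and they do not determine a dependence on $\kappa$.

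We show that finding the sparsity pattern is as hard as carrying out an \emph{arbitrary} parallel computation of duration $\sqrt\kappa\,\ell$, up to polylogarithmic factors (Theorem~\ref{thm:main}). The embedding is unconditional. Since it loses no power of the depth, a faster solver could be applied to its own circuit repeatedly. Any polynomial improvement on acceleration would therefore allow every polynomial-time computation to be done in parallel time $m^\eta$ on inputs of length $m$, for every $\eta>0$, with quasi-polynomially many processors (Corollary~\ref{cor:main}). Unless this happens, no use of Newton steps, interior-point steps, preconditioners or learned iterations gives a polynomially better dimension-free bound. The same holds for approximate minimization (Section~\ref{sec:accuracy}).

The construction draws on several known ideas. The objective is modelled on Nesterov's tridiagonal function~\cite{nesterov}, with each scalar variable replaced by an error-correcting encoding of one stage of a computation. Optimality is checked by an incoherence argument of the kind used in sparse recovery~\cite{fuchs}. The encodings are tree hashes~\cite{wegman}. We pass from one to the next by a matrix version of the sum-check protocol~\cite{lfkn}, applied layer by layer as in the interactive proofs of Fortnow and Lund~\cite{fortnow} and of Goldwasser, Kalai and Rothblum~\cite{gkr}. These proofs are the closest earlier work, since space-bounded public-coin games can be written as linear programs~\cite{condon}. They give no control of the Euclidean condition number, however. The new ingredients are a quadratic that turns a soundness error $\eps$ per round into a condition number $O(\eps^{-2})$ (Lemma~\ref{lem:quadratic}), and a decoding procedure that meets the spectral requirement of this quadratic by raising the rank of a random test matrix one unit at a time (Lemma~\ref{lem:unhash}). Together they give the exponent $1/2$.

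\section{Notation and assumptions}

The \emph{active-set} of~\eqref{eq:problem} is $\mathcal Z=\{i:x_i^*=0\}$. As in~\cite{nsh}, the distance from degeneracy is measured by
\[
\delta=\begin{cases}
\min_{i\in\mathcal Z}\nabla_if(x^*)&\text{for non-negativity constraints},\\
\min_{i\in\mathcal Z}\,(\lambda-|\nabla_if(x^*)|)&\text{for $\ell_1$-regularization},
\end{cases}
\qquad
\Delta=\min_{i\notin\mathcal Z}|x_i^*|,
\]
where a minimum over the empty set is $+\infty$. We summarize both margins by a positive integer $\ell$.

\begin{assumption}\label{as:margin}
The solution satisfies $\delta>0$ and $2\norm{x^*}\le e^{\ell}\min\{\delta/\kappa,\Delta\}$.
\end{assumption}

Our model of a parallel algorithm is a Boolean circuit of two-input NAND gates. Its \emph{size} $S$ is the number of inputs and gates, and its \emph{depth} $D$ is the length of its longest path. We take $S\ge3$ and $D\ge1$. Size corresponds to total work and depth to parallel time. We write $\polylog S$ for a quantity bounded by $c\log^cS$ with $c$ constant.

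Fix one of the two choices of $g$. The data $Q,q,\lambda$ are rational, with numerators and denominators of $p$ bits. We take $\kappa$ to be an integer and put $\bar n=\max\{3,n,p,\kappa,\ell\}$.

\begin{definition}\label{def:rate}
A \emph{rate} $\tau(\kappa,\ell)$ is a finite sum of monomials $\kappa^a\ell^b$ with $a,b\ge0$.
\begin{enumerate}
\item The rate is \emph{achievable} if for all $n,p,\kappa,\ell$ there is a circuit of size $\exp(\polylog\bar n)$ and depth $\tau(\kappa,\ell)\polylog\bar n$ that outputs $\mathcal Z$ on every instance with these parameters satisfying Assumption~\ref{as:margin}.
\item The rate \emph{beats acceleration} if there is a $\theta\in[0,1]$ such that $2a\theta+b(1-\theta)<1$ for each of its monomials.
\end{enumerate}
\end{definition}

The second condition says that $\tau$ is polynomially smaller than $\sqrt\kappa\,\ell$ in at least one regime $\sqrt\kappa=D^\theta$, $\ell=D^{1-\theta}$. For example, $\kappa^{0.49}\ell^{100}$, $\kappa^{100}\ell^{0.99}$ and $\kappa^{100}+\ell$ all beat acceleration.

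Matrix products, sorting and the exact solution of rational linear systems have circuits of polynomial size and polylogarithmic depth~\cite{csanky,cook}. Hence a method whose iterations consist of such operations, on numbers of polynomial length, achieves its iteration bound in this sense. Randomized methods are covered too, by taking a majority over independent runs and fixing the random bits.

The next assumption is used only to read our equivalences as lower bounds.

\begin{assumption}\label{as:seq}
There exist $\eta>0$ and a polynomial-time decision problem that has no circuits of size $\exp(\polylog m)$ and depth $O(m^\eta)$ on inputs of length $m$.
\end{assumption}

This is a non-uniform, quantitative form of the conjecture $\mathrm P\ne\mathrm{NC}$; see~\cite{greenlaw} for background. It does not prescribe a value of $\eta$.

\section{Active-set identification with acceleration}

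We first record the upper bound, which combines known results. Let $\nu=\lceil\sqrt\kappa\,\rceil$ and $x^0=y^0=0$, and iterate
\begin{equation}\label{eq:apg}
x^{j+1}=\prox_{g/\kappa}\!\big(y^j-\tfrac1\kappa\nabla f(y^j)\big),\qquad
y^{j+1}=x^{j+1}+\tfrac{\nu-1}{\nu+1}(x^{j+1}-x^j).
\end{equation}
Write $\Phi=f+g$. Since $f$ is $\kappa$-smooth and strongly convex with modulus $\mu=\kappa/\nu^2\le1$, we have~\cite[Theorem 10.42]{beck}
\begin{equation}\label{eq:rate}
\Phi(x^j)-\Phi(x^*)\le(1-1/\nu)^j\big(\Phi(0)-\Phi(x^*)+\tfrac\mu2\norm{x^*}^2\big).
\end{equation}

\begin{proposition}\label{prop:upper}
The rate $\sqrt\kappa\,\ell$ is achievable, by circuits of size polynomial in $\bar n$.
\end{proposition}

\begin{proof}
The function $g$ is positively homogeneous, so optimality along the ray through $x^*$ gives $\Phi(0)-\Phi(x^*)=\frac12(x^*)^TQx^*$. By~\eqref{eq:rate} and $Q\succeq I$,
\[
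\norm{x^j-x^*}^2\le(\kappa+1)e^{-j/\nu}\norm{x^*}^2 .
\]
For $j=\lceil\nu(2\ell+\log(\kappa+1))\rceil$ we obtain
\[
\norm{x^j-x^*}\le e^{-\ell}\norm{x^*}\le\tfrac12\min\{\delta/\kappa,\Delta\}.
\]
A plain proximal gradient step with step-size $1/\kappa$, taken within distance $\delta/(2\kappa)$ of $x^*$, sets all variables in $\mathcal Z$ to zero~\cite[proof of Lemma 1]{nsh}. It does not increase the distance to $x^*$, so the other variables are non-zero after it. The implementation as a circuit is described in the Appendix.
\end{proof}

\section{Computing with a sparsity pattern}

Our main result is a converse to Proposition~\ref{prop:upper}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds, for either choice of $g$. Let $C$ be a circuit with one output, size $S$ and depth $D$. Let $\kappa\ge6400$ and put $\Lambda=\log S\,\log^4\kappa$. There exist a dimension $n\le e^{c\Lambda}$, a matrix $I\preceq Q\preceq\kappa I$, a number $\lambda>0$ and, for each input $\xi$ of $C$, a vector $q(\xi)$ such that problem~\eqref{eq:problem} has these properties.
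\begin{enumerate}
\item[(a)] We have $x_n^*\ne0$ if and only if $C(\xi)=1$.
\item[(b)] Assumption~\ref{as:margin} holds for every $\ell\ge c\Lambda\,(1+D/\sqrt\kappa)$.
\item[(c)] The data are rational with at most $e^{c\Lambda}$ bits, and $\xi\mapsto q(\xi)$ is computed by a circuit of size at most $e^{c\Lambda}$ and depth at most $c\Lambda$.
\end{enumerate}
\end{theorem}

The proof describes the run of $C$ by a sequence of tables, in which consecutive tables agree on a random one-bit test. Throughout this section $r\ge6$ is an integer and
\[
\eps=2^{2-r}\le\tfrac1{16},\qquad \beta=1-4\eps .
\]

\begin{definition}\label{def:link}
A \emph{table} $T$ consists of a finite set $K$ of \emph{keys}, an \emph{alphabet} $\Sigma=\F^d$, and a \emph{symbol} $T(k)\in\Sigma$ for each $k\in K$. The symbols may depend on the input $\xi$, while $K$ and $\Sigma$ may not.

Let $T'$ be a second table, with keys $K'$ and alphabet $\Sigma'$. A \emph{link} from $T$ to $T'$ is a random tuple $(k,k',\chi,\chi')$ whose distribution does not depend on $\xi$. Here $k$ is uniform on $K$, $k'$ is uniform on $K'$, $\chi\in\{\pm1\}^{\Sigma}$ and $\chi'\in\{\pm1\}^{\Sigma'}$. We require the following.
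\begin{enumerate}
\item[(L1)] For every $\xi$, we have $\chi(T(k))=\chi'(T'(k'))$ with probability one.
\item[(L2)] Each matrix $G_k=\E[\chi\chi^T\mid k]$ has spectral norm at most $4$ and entries at least $-\eps$.
\item[(L3)] Each matrix $G'_{k'}=\E[\chi'\chi'^T\mid k']$ has spectral norm at most $4$ and off-diagonal entries at most $\eps$.
\end{enumerate}
We say that $T_N$ is \emph{reached from $T_0$ in $N$ links} if there are tables $T_1,\dots,T_{N-1}$ and a link from $T_{t-1}$ to $T_t$ for each $t=1,\dots,N$.
\end{definition}

The first lemma turns a chain of links into an optimization problem whose sparsity pattern lists all the symbols. The solution shrinks by a factor of only $\beta$ per link, and the condition number does not depend on the length of the chain.

\begin{lemma}\label{lem:quadratic}
Let $T_0,\dots,T_N$ be consecutively linked tables with keys $K_t$ and alphabets $\Sigma_t$. Put $\sigma_t=\beta^t2^{-j_t}$, where $j_t$ is the least integer with $4^{j_t}\ge|K_t|$. For $1\le t\le N$, $k\in K_t$ and $s\in\Sigma_t$, define
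\[
x^*_{t,k,s}=\begin{cases}\sigma_t&\text{if }s=T_t(k),\\0&\text{otherwise.}\end{cases}
\]
There is a quadratic $f$, with Hessian $I\preceq Q\preceq25\eps^{-2}I$ independent of $\xi$, such that
\begin{equation}\label{eq:kkt}
\nabla_{t,k,s}f(x^*)=0\ \text{ if }s=T_t(k),\qquad
\frac{\sigma_t}6\le\nabla_{t,k,s}f(x^*)\le\frac3\eps\ \text{ otherwise.}
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\R^{K\times\Sigma}$, let $u_k\in\R^\Sigma$ denote the block with key $k$. Taking the expectation over the link from $T_{t-1}$ to $T_t$, define
\begin{align*}
E_t(u,v)=\E\Big[\;&\frac1{2\eps}\big(\chi^Tu_k-(1-\eps)\chi'^Tv_{k'}\big)^2
-\frac{1+\eps}2\norm{u_k}^2+\eps\one^Tu_k\\
&+(1-\eps)\Big(\frac{1-2\eps}2\norm{v_{k'}}^2+2\eps\one^Tv_{k'}\Big)\Big].
\end{align*}
Let $\bar u^t$ be the vector whose block $\bar u^t_k$ is the indicator of the symbol $T_t(k)$. We freeze $u^0=\bar u^0$ and set
\[
F(u^1,\dots,u^N)=\sum_{t=1}^N\beta^{2t}E_t(u^{t-1},u^t),\qquad w_t=\frac{\beta^{2t}}{|K_t|}.
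\]
The input $\xi$ enters only through $\bar u^0$, so it does not affect the Hessian.

\emph{Curvature.} The second derivative of $F$ in a direction $(d^1,\dots,d^N)$, with $d^0=0$, is
\begin{equation}\label{eq:hess}
\sum_{t=1}^N\frac{\beta^{2t}}\eps\,\E\big(\chi^Td^{t-1}_k-(1-\eps)\chi'^Td^t_{k'}\big)^2
+\sum_{t=1}^N\gamma_tw_t\norm{d^t}^2 .
\end{equation}
Here $\gamma_N=(1-\eps)(1-2\eps)$, and $\gamma_t=\gamma_N-\beta^2(1+\eps)$ for $t<N$. From $\eps\le1/16$ we get
\begin{equation}\label{eq:beta}
\beta^2\le1-7\eps,\qquad\beta^2(1+\eps)\le1-6\eps ,
\end{equation}
and hence $3\eps\le\gamma_t\le1$. By the norm bounds in (L2) and (L3), the $t$-th expectation in~\eqref{eq:hess} is at most $8\norm{d^{t-1}}^2/|K_{t-1}|+8\norm{d^t}^2/|K_t|$. Therefore~\eqref{eq:hess} lies between
\begin{equation}\label{eq:between}
3\eps\sum_tw_t\norm{d^t}^2\qquad\text{and}\qquad\frac{17}\eps\sum_tw_t\norm{d^t}^2 .
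\end{equation}

\emph{Gradient.} At $(u,v)=(\bar u^{t-1},\bar u^t)$, property (L1) gives
\[
\chi^Tu_k-(1-\eps)\chi'^Tv_{k'}=\eps\,\chi(T_{t-1}(k))=\eps\,\chi'(T_t(k')).
\]
The partial derivatives at this point are thus
\begin{align*}
|K_{t-1}|\,\frac{\partial E_t}{\partial u_{k,s}}
&=G_k\big(s,T_{t-1}(k)\big)-(1+\eps)\bar u^{t-1}_{k,s}+\eps,\\
|K_t|\,\frac{\partial E_t}{\partial v_{k',s}}
&=(1-\eps)\Big(-G'_{k'}\big(s,T_t(k')\big)+(1-2\eps)\bar u^t_{k',s}+2\eps\Big).
\end{align*}
The matrices $G_k$ and $G'_{k'}$ have unit diagonal, so both expressions vanish when $s$ is the symbol in the table. For any other $s$, the first lies in $[0,1+\eps]$ by (L2), and the second lies in $[\eps/2,1+\eps]$ by (L3). Add the contributions of $E_t$ and, when $t<N$, of $E_{t+1}$. Using~\eqref{eq:beta}, we find that at $\bar u$ the derivative $\partial F/\partial u^t_{k,s}$ is zero if $s=T_t(k)$ and lies in $[\eps w_t/2,\,2w_t]$ otherwise.

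\emph{Scaling.} Substitute $x_{t,k,s}=\sigma_tu^t_{k,s}$ and let $f=F/(3\eps)$. Since $\sigma_t^2\le w_t\le4\sigma_t^2$, the bounds~\eqref{eq:between} give $I\preceq Q\preceq\frac{68}3\eps^{-2}I$. The non-zero partial derivatives at $x^*$ lie in $[\sigma_t/6,\,8\sigma_t/(3\eps)]$, and $\sigma_t\le1$. This proves~\eqref{eq:kkt}.
\end{proof}

It remains to show that links can simulate a circuit. We need two kinds. The first applies an arbitrary function to each symbol and may add new components to the key.

\begin{lemma}\label{lem:local}
Let $T$ have keys $K$ and alphabet $\F^d$. Let $T'$ have keys $K\times K_+$ and symbols $T'(k,k_+)=\phi_{k,k_+}(T(k))$, where the maps $\phi_{k,k_+}$ do not depend on $\xi$. Then $T'$ is reached from $T$ in $d+1$ links. If every map is at most two-to-one, one link suffices.
\end{lemma}

\begin{proof}
Suppose first that the maps are at most two-to-one. Choose $k'=(k,k_+)$ and $z\in\Sigma'$ uniformly and independently. Set $\chi'(s)=(-1)^{z\cdot s}$ and $\chi=\chi'\circ\phi_{k'}$. Then (L1) holds and $G'_{k'}=I$. The matrix $G_k$ is the average over $k_+$ of the zero-one matrices indicating that $\phi_{k'}(s)=\phi_{k'}(\tilde s)$. Each of these is non-negative with norm at most $2$, which gives (L2).

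In general, first apply the injective map $s\mapsto(s,\phi_{k'}(s))$, and then delete the first $d$ bits one at a time.
\end{proof}

The second kind undoes a hash. Let $\mathcal A$ be the set of $r\times2r$ matrices of rank $r$ over $\F$. We wish to recover a matrix $Y$ from the table of all products $AY$ with $A\in\mathcal A$. The parities of $AY$ are tests $\langle W,Y\rangle=\sum_{ij}W_{ij}Y_{ij}$ in which $W$ has rank at most $r$. Such $W$ form a tiny fraction of all matrices, so a direct link based on them would violate the norm bound in (L3). However, a constant fraction of the $(\rho+1)\times(\rho+1)$ matrices have rank $\rho$, and this lets us raise the rank gradually. We use the following estimates. Exact formulas are due to Delsarte~\cite{delsarte}, and a short proof of what we need is in the Appendix.

\begin{lemma}\label{lem:rank}
Let $\Sigma=\F^{d_1\times d_2}$ and $\rho\ge r$, where either $\rho=\min\{d_1,d_2\}$ or $d_1=d_2=\rho+1$. Let $Z$ be uniform among the matrices of rank $\rho$ in $\Sigma$, and put $\chi(s)=(-1)^{\langle Z,s\rangle}$. Then $\E[\chi\chi^T]$ has norm at most $4$, and its off-diagonal entries lie in $[-\eps,\eps]$.
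\end{lemma}

\begin{lemma}\label{lem:unhash}
Let $Y$ be a table with keys $K$ and alphabet $\F^{2r\times b}$, where $b\ge2r$. Then $Y$ is reached in $r+1$ links from the table with keys $(k,A)\in K\times\mathcal A$ and symbols $AY(k)$.
\end{lemma}

\begin{proof}
Define sets of pairs of matrices by
\begin{align*}
\mathcal P_r&=\{(A,I_b):A\in\mathcal A\},\\
\mathcal P_\rho&=\{(A,B)\in\F^{\rho\times2r}\times\F^{\rho\times b}:\text{$A$ and $B$ have rank }\rho\}\qquad(r<\rho\le2r),\\
\mathcal P_{2r+1}&=\{(I_{2r},I_b)\}.
\end{align*}
Let $U_\rho$ be the table with keys $(k,A,B)\in K\times\mathcal P_\rho$ and symbols $AY(k)B^T$. Then $U_r$ is the given table and $U_{2r+1}=Y$. We link $U_\rho$ to $U_{\rho+1}$ for each $r\le\rho\le2r$.

Choose $k\in K$ uniformly. Independently, choose a uniform tuple $(A,B,Z,A',B',Z')$ subject to
\[
(A,B)\in\mathcal P_\rho,\quad(A',B')\in\mathcal P_{\rho+1},\quad
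\operatorname{rank}Z=\operatorname{rank}Z'=\rho,\quad A^TZB=A'^TZ'B'.
\]
Here $Z$ and $Z'$ lie in the alphabets of $U_\rho$ and $U_{\rho+1}$. The two keys are $(k,A,B)$ and $(k,A',B')$, and the two sign vectors are $\chi(s)=(-1)^{\langle Z,s\rangle}$ and $\chi'(s)=(-1)^{\langle Z',s\rangle}$. Property (L1) follows from $\langle Z,AYB^T\rangle=\langle A^TZB,Y\rangle$.

All the matrices $A,B,A',B'$ have full row rank, so $A^TZB$ and $A'^TZ'B'$ have rank $\rho$ whenever $Z$ and $Z'$ do. Moreover, every $2r\times b$ matrix $W$ of rank $\rho$ has the same positive number of representations $W=A^TZB$. Indeed, the maps $W\mapsto P^TWR$ with $P,R$ invertible act transitively on these matrices. They carry representations bijectively to representations, by $(A,B,Z)\mapsto(AP,BR,Z)$; when $A$ or $B$ is fixed to be the identity, the corresponding factor is absorbed into $Z$ instead. The same argument applies to the primed representations.

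It follows that $(A,B,Z)$ is uniform over all triples with $(A,B)\in\mathcal P_\rho$ and $\operatorname{rank}Z=\rho$, and likewise for $(A',B',Z')$. Given the first key, $Z$ is therefore a uniform matrix of rank $\rho$, of shape $r\times b$ if $\rho=r$ and $\rho\times\rho$ otherwise. Given the second key, $Z'$ is a uniform matrix of rank $\rho$, of shape $2r\times b$ if $\rho=2r$ and $(\rho+1)\times(\rho+1)$ otherwise. Lemma~\ref{lem:rank} gives (L2) and (L3).
\end{proof}

Symbols have to be short, because Lemma~\ref{lem:quadratic} uses one variable for each key and each letter of the alphabet. We therefore store a long vector through its hashes. For $m\ge1$, a \emph{hash key} is a tuple $h=(A_1,\dots,A_m)\in\mathcal A^m$. It defines the matrices
\[
H_0=e_1\in\F^{r\times1},\qquad
H_j=A_j\begin{pmatrix}H_{j-1}&0\\0&H_{j-1}\end{pmatrix}\in\F^{r\times2^j},
\]
and we write $H(h)=H_m$. The next lemma is our version of the sum-check protocol.

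\begin{lemma}\label{lem:trace}
Let $2\le J\le2r^2$. Let $M^1,\dots,M^J$ be $2^m\times2^m$ matrices over $\F$ that depend on $\xi$ and on a key $k\in K$. Consider the table with keys $(k,h,h')\in K\times\mathcal A^m\times\mathcal A^m$ and symbols $\big(H(h)M^iH(h')^T\big)_{i\le J}$. From it, the table with keys $k$ and symbols $(\tr M^i)_{i\le J}$ is reached in $O(mr^4)$ links.
\end{lemma}

\begin{proof}
Let $A'_j$ and $H'_j$ be the matrices belonging to $h'$. Put $M^i_m=M^i$. Split $M^i_j$ into four square blocks of equal size, and let $M^i_{j-1}$ be the sum of the two diagonal blocks. Then $M^i_0=\tr M^i$. Let $V_j$ be the table with keys $(k,A_1,\dots,A_j,A'_1,\dots,A'_j)$ and symbols $(H_jM^i_jH_j'^T)_{i\le J}$. The given table is $V_m$.

For $j\ge1$ we have $H_jM_j^iH_j'^T=A_jY^iA_j'^T$, where
\[
Y^i=\begin{pmatrix}H_{j-1}&0\\0&H_{j-1}\end{pmatrix}M^i_j
\begin{pmatrix}H'_{j-1}&0\\0&H'_{j-1}\end{pmatrix}^{T}\in\F^{2r\times2r}
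\]
depends on neither $A_j$ nor $A'_j$. Write the symbol of $V_j$ as $A_j[\,Y^1A_j'^T\ \cdots\ Y^JA_j'^T\,]$. Lemma~\ref{lem:unhash}, with $b=Jr$, removes $A_j$ from the key and the symbol. After a fixed rearrangement of its bits, the new symbol is $A'_j[\,(Y^1)^T\ \cdots\ (Y^J)^T\,]$. A second application, with $b=2Jr$, removes $A_j'$ and leaves $(Y^i)_{i\le J}$.

The two diagonal blocks of $Y^i$ add up to $H_{j-1}M^i_{j-1}H_{j-1}'^T$, so Lemma~\ref{lem:local} now reaches $V_{j-1}$. The symbols have at most $8r^4$ bits, so the passage from $V_j$ to $V_{j-1}$ takes $O(r^4)$ links. Finally, the symbols of $V_0$ are $\big((\tr M^i)e_1e_1^T\big)_{i\le J}$, and Lemma~\ref{lem:local} extracts the traces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the largest $r$ with $25\eps^{-2}\le\kappa$. Then $r\ge6$, $r=O(\log\kappa)$ and $\eps<10/\sqrt\kappa$. Let $m=\lceil\log_2S\rceil$.

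\emph{The circuit as an iteration.} List the values at the nodes of $C$ in a vector $y\in\F^{2^m}$, padded with zeros. Initially the inputs hold $\xi$ and the gates hold $0$. Update all nodes at once: a gate with predecessors $i$ and $j$ receives $1+y_iy_j$, and any other node $i$ receives $y_iy_i=y_i$. This update has the form
\[
y^+=a+(P_1y)\circ(P_2y),
\]
where $\circ$ is the entrywise product and $a,P_1,P_2$ depend only on $C$. After $D$ updates the output node holds $C(\xi)$. We call the table with keys $h\in\mathcal A^m$ and symbols $H(h)y$ the \emph{encoding} of $y$.

\emph{One update.} We claim that the encoding of $y^+$ is reached from the encoding of $y$ in $O(mr^4)$ links. Let $h_1$ be the current key and let $h_2,\dots,h_5$ be four new hash keys. For $i\le r$, let $R_i=\diag(\text{row $i$ of }H(h_5))\,P_1$ and $M^i=(R_iy)(P_2y)^T$. Then
\begin{align}
(H(h_5)y^+)_i&=(H(h_5)a)_i+\tr M^i,\label{eq:s3}\\
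H(h_3)M^iH(h_4)^T&=\big(H(h_3)R_iy\big)\big(H(h_4)P_2y\big)^T.\label{eq:s2}
\end{align}
The vectors on the right of~\eqref{eq:s2} have $r^2+r$ entries in all. Each entry has the form $v^Ty=\tr(yv^T)$, where $v$ depends only on $C$ and $h_3,h_4,h_5$. For each of these $v$,
\begin{equation}\label{eq:s1}
H(h_1)\,yv^T\,H(h_2)^T=\big(H(h_1)y\big)\big(H(h_2)v\big)^T
\end{equation}
is a function of the five keys and of the current symbol $H(h_1)y$. We can therefore proceed as follows.
\begin{enumerate}
\item By Lemma~\ref{lem:local}, add $h_2,\dots,h_5$ to the key and form the $r^2+r$ matrices~\eqref{eq:s1}.
\item By Lemma~\ref{lem:trace}, remove $h_1,h_2$ and obtain the bits $v^Ty$.
\item By Lemma~\ref{lem:local}, form the $r$ matrices~\eqref{eq:s2}.
\item By Lemma~\ref{lem:trace}, remove $h_3,h_4$ and obtain the bits $\tr M^i$.
\item By Lemma~\ref{lem:local} and~\eqref{eq:s3}, obtain $H(h_5)y^+$, with key $h_5$.
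\end{enumerate}
This proves the claim.

\emph{The chain.} Let $T_0$ be the encoding of the initial vector, and perform $D$ updates. Then repeat steps 1 and 2 with $h_2$ as the only new key, taking for $v$ two copies of the indicator of the output node, and delete one of the two resulting bits. We reach a table $T_N$ with a single key, alphabet $\F$ and symbol $C(\xi)$, where
\[
N=O(Dmr^4)=O(D\Lambda).
\]
Every key consists of at most five hash keys and at most one pair $(A,B)$ from Lemma~\ref{lem:unhash}, where $b\le4r^3$. Hence all keys and symbols have $O(mr^2+r^4)=O(\Lambda)$ bits. Each link is sampled uniformly from a set of strings of $O(\Lambda)$ bits. Since $D\le S$, the number of variables in Lemma~\ref{lem:quadratic} is $n\le e^{O(\Lambda)}$.

\emph{Parts (a) and (b).} Let $f$ and $x^*$ be given by Lemma~\ref{lem:quadratic}. Under non-negativity constraints, \eqref{eq:kkt} shows that $x^*$ is the solution and that $\delta\ge\min_t\sigma_t/6$. For the LASSO, take $\lambda=3/\eps$ and replace $f(x)$ by $f(x)-\lambda\one^Tx$. The new gradient equals $-\lambda$ on the support of $x^*$ and lies in $[-\lambda+\sigma_t/6,\,0]$ elsewhere. So $x^*$ is again the solution, with the same bound on $\delta$. Part (a) holds when $x_n$ is the variable for the letter $1$ in $T_N$.

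We have $\Delta=\min_t\sigma_t\ge\beta^N/(2\sqrt n)$ and $\beta\ge e^{-5\eps}$. Also, by~\eqref{eq:beta},
\begin{equation}\label{eq:norm}
\norm{x^*}^2=\sum_t|K_t|\sigma_t^2\le\frac1{1-\beta^2}\le\frac1{7\eps}\le\kappa .
\end{equation}
Consequently
\[
\log\frac{2\norm{x^*}}{\min\{\delta/\kappa,\Delta\}}
\le\log\big(24\kappa^{3/2}\sqrt n\big)+5\eps N
=O\Big(\Lambda+\frac{D\Lambda}{\sqrt\kappa}\Big),
\]
which is (b).

\emph{Part (c).} The coefficients of each $E_t$ are rationals of $O(\Lambda)$ bits, and $\beta^{2t}$ and $\sigma_t$ have $O(Nr+\Lambda)$ bits. Only the entries $q_{1,k',s}$ depend on $\xi$. The first link comes from Lemma~\ref{lem:local}, so $k'$ determines the key $k$ of $T_0$. Thus $q_{1,k',s}$ depends on $\xi$ only through $T_0(k)$, which consists of $r$ parities of $\xi$. Each bit of $q(\xi)$ therefore has a circuit of size $O(rS+r2^r)$ and depth $O(\log S+r)$.
\end{proof}

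\section{Parallel active-set complexity}

Proposition~\ref{prop:upper} turns an instance into a circuit of depth about $\sqrt\kappa\,\ell$. Theorem~\ref{thm:main} turns a circuit of that depth back into an instance. The two combine into an equivalence.

\begin{corollary}\label{cor:main}
For either choice of $g$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Some achievable rate beats acceleration.
\item[(ii)] For every $\eta>0$, every circuit of size $S$ and depth $D$ is equivalent to a circuit of size $\exp(\polylog S)$ and depth $D^\eta\polylog S$, with constants depending only on $\eta$.
\item[(iii)] For every $\eta>0$, the rate $(\sqrt\kappa\,\ell)^\eta$ is achievable.
\end{enumerate}
Under Assumption~\ref{as:seq} all three are false, so that $\sqrt\kappa\,\ell$ is achievable and no achievable rate beats it.
\end{corollary}

\begin{proof}
Suppose that (i) holds, with rate $\tau$ and parameter $\theta$. Choose $\zeta\in(0,1)$ such that $2a\theta+b(1-\theta)\le\zeta$ for all monomials of $\tau$. Given a circuit of size $S$ and depth $D$, apply Theorem~\ref{thm:main} to each of its outputs with $\kappa=6400\lceil D^{2\theta}\rceil$. Then $\Lambda=O(\log^5S)$, we may take $\ell=O(D^{1-\theta}\Lambda)$, and $\bar n\le e^{O(\Lambda)}$.

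Feed $q(\xi)$ and the constants $Q,\lambda$ into the circuit that achieves $\tau$, and test whether $n\in\mathcal Z$. This computes the original circuit in size $\exp(\polylog S)$ and depth
\[
O(\Lambda)+\tau(\kappa,\ell)\polylog\bar n\le D^\zeta\polylog S .
\]
The same transformation can be applied to the new circuit. After any fixed number $j$ of rounds, the size is still $\exp(\polylog S)$ and the depth is $D^{\zeta^j}\polylog S$. Taking $\zeta^j\le\eta$ proves (ii).

Applying (ii) to the circuits of Proposition~\ref{prop:upper} gives (iii), and (iii) with $\eta=1/2$ gives (i). Finally, a polynomial-time problem has circuits of size and depth $O(m^d)$ for some $d$. Statement (ii), with $\eta/(2d)$ in place of $\eta$, then contradicts Assumption~\ref{as:seq}.
\end{proof}

We note three consequences, all under Assumption~\ref{as:seq}.
\begin{enumerate}
\item \emph{Linear solves do not help in the worst case.} Proximal Newton, semismooth Newton and active-set iterations have polylogarithmic depth when each consists of boundedly many linear solves and proximal steps. No such method has a dimension-free iteration bound that beats acceleration. In particular, fast local convergence cannot replace $\ell$ by $\ell^{0.99}$, even for bounded $\kappa$. The non-smooth term is responsible, since for $g=0$ one linear solve is enough.
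\item \emph{Interior-point methods must pay for the dimension.} The classical methods take about $\sqrt n$ iterations per digit of accuracy~\cite{monteiro}. The rate $\tau=\ell$ beats acceleration, so no method with iterations of polylogarithmic depth can replace $\sqrt n$ by a polylogarithmic factor.
\item \emph{Preprocessing does not help.} For a given circuit, the proof uses one matrix $Q$ and varies only $q$. The corollary therefore remains valid if the solver may depend arbitrarily on $Q$ and $\lambda$. This covers stored factorizations and preconditioners, and networks trained for a fixed dictionary~\cite{gregor}.
\end{enumerate}

The result also has limits. It concerns parallel time and iteration counts, and it gives no lower bound on total work. The lower bound is conditional, although the equivalence shows that an unconditional proof would have to refute (ii). The hard instances have dimension $S^{O(\log^4\kappa)}$, which is polynomial for bounded $\kappa$ and quasi-polynomial in general. Thus a bound such as $\kappa^{0.4}n^{0.01}\ell$ is not excluded. We do not know whether polynomial dimension suffices for all $\kappa$.

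\section{General accuracy}\label{sec:accuracy}

So far the task has been to find the whole active-set. The same construction applies when we ask only for a point near the solution. The proofs for this section are in the Appendix.

\begin{theorem}\label{thm:approx}
The constant $c$ and the instances in Theorem~\ref{thm:main} can be chosen to have one more property. There is a rational vector $z$, independent of $\xi$ and with at most $e^{c\Lambda}$ bits, such that whenever
\[
\norm{x-x^*}\le\tfrac12\exp\!\big(-c\Lambda D/\sqrt\kappa\big)\,\norm{x^*},
\]
we have $z^Tx>0$ if $C(\xi)=1$ and $z^Tx<0$ if $C(\xi)=0$.
\end{theorem}

\begin{corollary}\label{cor:approx}
In Definition~\ref{def:rate}, drop Assumption~\ref{as:margin} and require the circuit to output a rational $x$ with $\norm{x-x^*}\le e^{-\ell}\norm{x^*}$. Then Proposition~\ref{prop:upper} and Corollary~\ref{cor:main} remain true. Moreover, under Assumption~\ref{as:seq}, no rate $\kappa^a$ with $a<1/2$ is achievable even for the single accuracy $\ell=1$.
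\end{corollary}

The classical bound for strongly convex minimization, $\sqrt\kappa$ iterations per digit of accuracy, is a statement about what an oracle reveals. Corollary~\ref{cor:approx} shows that for the LASSO, under Assumption~\ref{as:seq}, its exponents remain optimal for parallel algorithms that see all the data.

\section*{Appendix}

\noindent\emph{The circuit in Proposition~\ref{prop:upper}.}
We run~\eqref{eq:apg} and the final plain step in exact arithmetic. Let $d$ be the product of $\kappa$, $\nu+1$ and all denominators in the data. It has polynomially many bits in $\bar n$ and is computed in depth $\polylog\bar n$. By induction, $d^{2j}x^j$ and $d^{2j+1}y^j$ are integer vectors. The number of iterations is $O(\sqrt\kappa(\ell+\log(\kappa+1)))$, which is polynomial in $\bar n$, so these integers have polynomial length. An iteration consists of integer products, sums of $O(n)$ terms and comparisons. It therefore has polynomial size and depth $\polylog\bar n$. \qed

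\bigskip
\noindent\emph{Proof of Lemma~\ref{lem:rank}.}
The vectors $\chi$ for distinct matrices $Z$ are orthogonal, with squared norm $|\Sigma|$. Hence the norm of $\E[\chi\chi^T]$ is the reciprocal of the fraction of matrices in $\Sigma$ that have rank $\rho$. If $\rho=\min\{d_1,d_2\}$, this fraction is at least $\prod_{i\ge1}(1-2^{-i})>1/4$. If $d_1=d_2=\rho+1$, count the matrices whose first $\rho$ rows are independent and span a space containing the last row. They form a fraction $\frac12\prod_{i=2}^{\rho+1}(1-2^{-i})>1/4$.

An off-diagonal entry has the form $\E(-1)^{\langle Z,X\rangle}$ with $X\ne0$. We use the following fact. For a fixed $v\ne0$ in $\F^d$, a uniform sequence of $j$ linearly independent vectors is orthogonal to $v$ with probability at most $2^{-j}$. Indeed, if the first $i$ vectors are orthogonal to $v$, the next is orthogonal with probability $(2^{d-1}-2^i)/(2^d-2^i)\le1/2$.

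Write $Z=PR^T$, where $P\in\F^{d_1\times\rho}$ and $R\in\F^{d_2\times\rho}$ are independent and uniform of rank $\rho$. This gives the right distribution, by invariance under invertible row and column operations. Then $\langle Z,X\rangle=\langle R,X^TP\rangle$. By the fact above, $X^TP=0$ with probability at most $2^{-\rho}$.

Now fix $P$ with $X^TP\ne0$, and let $v$ be a non-zero column of $X^TP$. Condition on the other $\rho-1$ columns of $R$, and let $V$ be their span. The remaining column is uniform outside $V$, and
\[
\sum_{y\notin V}(-1)^{v\cdot y}=-\sum_{y\in V}(-1)^{v\cdot y}.
\]
This sum is zero unless $V$ is orthogonal to $v$, which has probability at most $2^{1-\rho}$. Altogether $|\E(-1)^{\langle Z,X\rangle}|\le3\cdot2^{-\rho}\le\eps$. \qed

\bigskip
\noindent\emph{Proof of Theorem~\ref{thm:approx}.}
Extend the chain $T_0,\dots,T_N$ by $1/\eps$ further copies of $T_N$, each reached in one link by Lemma~\ref{lem:local}. This adds $2/\eps$ variables and increases the term $5\eps N$ by $5$. The conclusions of Theorem~\ref{thm:main} therefore still hold, with a larger constant.

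Let $\mathcal I=\{N,\dots,N+1/\eps\}$. For $t\in\mathcal I$ the table $T_t$ has one key, its symbol is $C(\xi)$, and $\sigma_t=\beta^t$. Let $z$ have entry $\beta^t$ at the letter $1$ of $T_t$ and entry $-\beta^t$ at the letter $0$, for each $t\in\mathcal I$, and let its other entries be zero. Put $\alpha^2=\sum_{t\in\mathcal I}\beta^{2t}$. Then $\norm z=\sqrt2\,\alpha$, and $z^Tx^*$ equals $\alpha^2$ if $C(\xi)=1$ and $-\alpha^2$ otherwise. Since $\beta^{2/\eps}\le e^{-8}$, inequality~\eqref{eq:norm} gives
\[
\alpha^2\ge\beta^{2N}\,\frac{1-e^{-8}}{1-\beta^2}\ge(1-e^{-8})\,\beta^{2N}\norm{x^*}^2 .
\]
If $\norm{x-x^*}\le\frac12\beta^N\norm{x^*}$, it follows that
\[
|z^T(x-x^*)|\le\frac{\alpha^2}{\sqrt{2(1-e^{-8})}}<\alpha^2,
\]
so $z^Tx$ has the sign of $z^Tx^*$. Finally, $\beta^N\ge e^{-5\eps N}\ge\exp(-c\Lambda D/\sqrt\kappa)$ when $c$ is large enough. \qed

\bigskip
\noindent\emph{Proof of Corollary~\ref{cor:approx}.}
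The proof of Proposition~\ref{prop:upper} produces a point within $e^{-\ell}\norm{x^*}$ of $x^*$ without using Assumption~\ref{as:margin}. In the proof of Corollary~\ref{cor:main}, use Theorem~\ref{thm:approx} with $\ell=\lceil\log2+c\Lambda D/\sqrt\kappa\,\rceil$, and read $C(\xi)$ from the sign of $z^Tx$. The length of $x$ is bounded by the size of the solver, so this sign is computed in size $\exp(\polylog S)$ and depth $\polylog S$. The rest of that proof is unchanged.

For the last statement, take $\kappa=\lceil c'D^2\log^{10}S\rceil$ with a constant $c'\ge6400$. Then $\Lambda=O(\log^4c'\cdot\log^5S)$, so $c\Lambda D/\sqrt\kappa\le1-\log2$ once $c'$ is large enough. By Theorem~\ref{thm:approx}, the accuracy $\ell=1$ then determines $C(\xi)$. A solver of depth $\kappa^a\polylog\bar n$ would reduce the depth of every circuit to $D^{2a}\polylog S$. For $a<1/2$, repeating this reduction gives statement (ii) of Corollary~\ref{cor:main}, contrary to Assumption~\ref{as:seq}. \qed

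\end{document}
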